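# STRONG STATIONARITY FOR VOLUME FORCE CONTROL OF STATIC HARDENING PLASTICITY WITH NONSMOOTH YIELD SURFACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control of three-dimensional static elastoplasticity with linear kinematic hardening is considered under convex control constraints. The elastic domain may be any closed convex set which contains the origin and has a directionally differentiable projection. This covers the yield conditions of von Mises, Tresca and Mohr–Coulomb, and those of crystal plasticity. Every local minimizer is shown to possess multipliers which are M-stationary almost everywhere, and strongly stationary wherever the volume force is unconstrained. For isotropic materials, one unconstrained force direction suffices, provided that it is in general position relative to the principal axes of the strain. For the von Mises condition this proviso is not needed. Examples show that the result is strictly stronger than the known C-stationarity system, and that strong stationarity can fail if no direction is unconstrained.

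**Key words.** optimal control, strong stationarity, M-stationarity, variational inequality, elastoplasticity, multi-surface yield condition, rank-one convexity

## 1. Introduction.

This paper sharpens the first-order optimality conditions of de los Reyes et al. [2016] for static elastoplasticity. It also extends them to control constraints and to yield surfaces with edges and vertices.

A body $\Omega\subset\mathbb R^3$ is fixed on the part $\Gamma_D$ of its boundary and carries tractions on the rest, $\Gamma_N$. With $\mathbb S=\mathbb R^{3\times3}_{\rm sym}$, the spaces for the displacement $u$, the plastic strain $p$ and the control $c=(f,g)$ are
$$V=\{u\in H^1(\Omega;\mathbb R^3):u=0\text{ on }\Gamma_D\},\quad S=L^2(\Omega;\mathbb S),\quad U=L^2(\Omega;\mathbb R^3)\times L^2(\Gamma_N;\mathbb R^3).$$
The yield condition is given by a convex elastic domain $K(x)\subset\mathbb S$. The state $W=(u,p)\in V\times S$ satisfies $j(p)<\infty$ and
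$$a(W,Y-W)+j(q)-j(p)\ge\langle Rc,v-u\rangle\quad\text{for all }Y=(v,q)\in V\times S,\tag{1.1}$$
where
$$a(W,Y)=\int_\Omega(\varepsilon(u)-p):\mathbb C(\varepsilon(v)-q)+p:\mathbb Hq\,dx,$$
$$j(p)=\int_\Omega\sup_{\tau\in K(x)}\tau:p\,dx,\qquad\langle Rc,v\rangle=\int_\Omega f\cdot v\,dx+\int_{\Gamma_N}g\cdot v\,ds.$$
Here $\varepsilon(u)$ is the symmetric gradient, and $\mathbb C$ and $\mathbb H$ are the elasticity and hardening tensors. For a convex set $U_{\rm ad}\subset U$ we study the problem
$$\text{Minimize }J(u,c)\quad\text{s.t. (1.1) and }c\in U_{\rm ad}.\tag{1.2}$$
The problem of de los Reyes et al. [2016] is the special case with $U_{\rm ad}=U$, the von Mises set $K=\{\tau:|\tau^D|\le\tilde\sigma_0\}$, where $\tau^D$ is the trace-free part and $\tilde\sigma_0>0$, and
$$J=\tfrac12\|u-u_d\|^2_{L^2(\Omega)}+\tfrac{\nu_1}2\|f\|^2_{L^2(\Omega)}+\tfrac{\nu_2}2\|g\|^2_{L^2(\Gamma_N)}.\tag{1.3}$$

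To state the result, fix $c\in U_{\rm ad}$ with state $(u,p)$ and put $\varrho=\mathbb C(\varepsilon(u)-p)-\mathbb Hp$. The flow rule says that $(\varrho(x),p(x))$ lies in the graph $\mathcal F(x)$ of the normal cone map of $K(x)$. Let $\mathcal T(x)\subset\mathbb S\times\mathbb S$ be the contingent cone to $\mathcal F(x)$ at this point, and let $T_{\rm ad}$ be the closure of $\mathbb R_+(U_{\rm ad}-c)$.

A measurable set $\omega\subset\Omega$ is *free* if $(h,0)\in T_{\rm ad}$ for every $h\in L^2(\Omega;\mathbb R^3)$ vanishing outside $\omega$. A Lipschitz field $e:\Omega\to\mathbb R^3$ is a *free direction on* $\omega$ if $|e|=1$ on $\omega$ and $(\psi e,0)\in T_{\rm ad}$ for every $\psi\in L^2(\Omega)$ vanishing outside $\omega$. Under box constraints, for instance, a coordinate vector is a free direction wherever the corresponding component of $f$ is inactive.

The material is *isotropic* at $x$ if $\mathbb C(x)$, $\mathbb H(x)$ and $K(x)$ are invariant under rotations. It is *pressure insensitive* if $K(x)+\mathbb RI=K(x)$.

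**THEOREM 1.1.** *Let the assumptions of Section 2 hold, and let $c$ be a local minimizer of (1.2) with state $(u,p)$. Then there are an adjoint state $Z=(w,r)\in V\times S$ and a multiplier $\pi\in S$ with*
$$a(Y,Z)+\int_\Omega\pi:q\,dx=-J_u(u,c)v\quad\text{for all }Y=(v,q)\in V\times S,\tag{1.4a}$$
$$J_c(u,c)h-\langle Rh,w\rangle\ge0\quad\text{for all }h\in T_{\rm ad},\tag{1.4b}$$
$$(-r(x),\pi(x))\in N^{\lim}_{\mathcal T(x)}(0)\quad\text{a.e. in }\Omega,\tag{1.4c}$$
*where $N^{\lim}$ is the limiting normal cone. The same multipliers satisfy*
$$\pi(x):q-r(x):\rho\le0\quad\text{for all }(\rho,q)\in\mathcal T(x)\tag{1.5}$$
*a.e. on every measurable set $\omega$ of one of the following types.*

*(a) The set $\omega$ is free.*

*(b) There is a free direction $e$ on $\omega$. A.e. in $\omega$, the material is isotropic and $e$, $\varepsilon(u)e$, $\varepsilon(u)^2e$ are linearly independent.*

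*(c) There is a free direction $e$ on $\omega$. A.e. in $\omega$, the material is isotropic and pressure insensitive, and $e$, $\varepsilon(u)e$ are linearly independent.*

*(d) There is a free direction $e$ on $\omega$. A.e. in $\omega$, $\mathbb C$ is isotropic and $K$ is the von Mises set.*

Condition (1.5) says that $(-r,\pi)$ is a regular normal to $\mathcal F(x)$, which is *strong stationarity*. Condition (1.4c) implies that it is a limiting normal to $\mathcal F(x)$ [Rockafellar and Wets, 1998, Proposition 6.27], which is *M-stationarity*. Case (b) includes the Mohr–Coulomb and Drucker–Prager conditions, and case (c) that of Tresca. For the von Mises condition the system is explicit.

**COROLLARY 1.2.** *In Theorem 1.1, let $K$ be the von Mises set. Then there is $\vartheta\in L^2(\Omega)$, vanishing where $|\varrho^D|<\tilde\sigma_0$, such that*
$$\pi:p=0,\qquad\tilde\sigma_0r=|p|\,\pi^D+\vartheta\varrho^D\quad\text{a.e. in }\Omega.\tag{1.6}$$
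*At a.e. point of the biactive set $\mathcal B=\{|\varrho^D|=\tilde\sigma_0,\ p=0\}$, either $\vartheta\,\varrho^D:\pi=0$ or*
$$\vartheta\le0\quad\text{and}\quad\varrho^D:\pi\le0.\tag{1.7}$$
*If $U_{\rm ad}=U$, or if $\mathbb C$ is isotropic and there is a free direction on $\Omega$, then (1.7) holds a.e. in $\mathcal B$.*

We now compare these statements with earlier work; for the stationarity concepts see Scheel and Scholtes [2000]. Theorem 1.1 of de los Reyes et al. [2016] provides (1.6) and the sign of the product, $\vartheta\,\varrho^D:\pi\ge0$. This is the C-stationarity system which Herzog et al. [2012] derived for the dual formulation. Corollary 1.2 gives the sign of each factor on $\mathcal B$. The resulting system is equivalent to the absence of first-order descent directions (Theorem 7.1), whereas the C-stationarity system is not (Example 8.1).

Herzog et al. [2013] proved B-stationarity for the von Mises problem, and strong stationarity for a modified problem with additional control variables. Differentiability and second-order conditions were studied further by Betz and Meyer [2015] and Christof and Wachsmuth [2020]. The usual proof of strong stationarity goes back to Mignot [1976]. It requires the controls to reach a dense set of arguments of the nonsmooth term. Loads do not achieve this, since they only generate compatible strains.

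The closest result we know for a nonsmooth function of the strain is that of de los Reyes and Quiloango [2022]. It concerns a shear-thickening fluid whose law has a kink along one smooth hypersurface, with an unconstrained force acting in the whole domain. In Theorem 1.1, any number of yield surfaces may meet, their normals may be linearly dependent, and the force may be constrained or have only one component.

Regarding (1.4c), limiting normals to tangent cones were used in finite dimensions by Gfrerer [2019]. In Lebesgue spaces, weak limits generally destroy pointwise M-stationarity [Mehlitz and Wachsmuth, 2018]. Harder and Wachsmuth [2021] obtained it for a class of complementarity problems by a different method.

Our proof does not regularize the state equation. The multipliers are a proximal subgradient of a value function, a classical device [Clarke et al., 1998], applied here to the linearized problem. They are then tested with oscillating states in the spirit of Tartar [1979]. These states come from a theorem of Kirchheim and Kristensen [2016] in case (a), and from the Borsuk–Ulam theorem in cases (b) and (c).

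Sections 2 and 3 contain the assumptions and the known facts we need. The multipliers are constructed in Section 4 and the oscillations in Section 5. Section 6 proves Theorem 1.1 and Corollary 1.2. Section 7 treats the converse, and Section 8 gives two examples.

**Notation.** By $(\cdot,\cdot)$ and $\|\cdot\|$ we mean $L^2$ inner products and norms over $\Omega$, and $\chi_A$ is the characteristic function of $A$. The divergence of a matrix field is taken row by row. We write $d\odot n=\frac12(d\otimes n+n\otimes d)$, and $\operatorname{mid}(\xi)$ for the middle eigenvalue of $\xi\in\mathbb S$.

## 2. Standing assumptions.

**Assumption 2.1 (Domain).** *$\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain. The set $\Gamma_D\subset\partial\Omega$ is closed and has positive surface measure, and $\Gamma_N=\partial\Omega\setminus\Gamma_D$.*

By Korn's inequality, $\|\varepsilon(v)\|$ is an equivalent norm on $V$, and $\varepsilon(V)$ is closed in $S$.

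**Assumption 2.2 (Material).** *The tensors $\mathbb C,\mathbb H\in L^\infty(\Omega;\mathcal L(\mathbb S))$ are symmetric and uniformly coercive. The sets $K(x)$ are closed and convex, contain $0$, and depend measurably on $x$. The projection $\Pi(x,\cdot)$ onto $K(x)$ in the inner product $\tau:(\mathbb C(x)+\mathbb H(x))^{-1}\tau'$ is directionally differentiable.*

The last requirement holds whenever $K(x)$ is semialgebraic. Indeed, the components of a difference quotient of $\Pi(x,\cdot)$ are then bounded semialgebraic functions of the step size $t$. They are therefore monotone near $t=0$ and converge. The von Mises, Hill, Tresca, Drucker–Prager and Mohr–Coulomb sets are semialgebraic, and so are all polyhedra.

**Assumption 2.3 (Objective and controls).** *$J:V\times U\to\mathbb R$ is Fréchet differentiable, and $U_{\rm ad}\subset U$ is nonempty, closed and convex.*

## 3. Known results.

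We first eliminate the plastic strain, cf. Han and Reddy [1999]. The functional $j$ is the support function of $\{\tau\in S:\tau(x)\in K(x)\text{ a.e.}\}$. Put $\sigma=\mathbb C(\varepsilon(u)-p)$ and $\varrho=\sigma-\mathbb Hp$. Varying $v$ and $q$ separately shows that (1.1) is equivalent to
$$(\sigma,\varepsilon(v))=\langle Rc,v\rangle\ \text{ for all }v\in V,\qquad(\varrho,p)\in\mathcal F(x)\ \text{ a.e.}$$
Since $p=(\mathbb C+\mathbb H)^{-1}(\mathbb C\varepsilon(u)-\varrho)$, the second condition means $\varrho=\Pi(x,\mathbb C\varepsilon(u))$. Hence $\sigma=b(x,\varepsilon(u))$ with
$$b(x,\xi)=\mathbb C\xi-\mathbb C(\mathbb C+\mathbb H)^{-1}\big(\mathbb C\xi-\Pi(x,\mathbb C\xi)\big).$$
This function is measurable in $x$, uniformly Lipschitz in $\xi$, and zero at $\xi=0$. It is also uniformly strongly monotone. Indeed, differences of two pointwise states satisfy $\delta\xi=\mathbb C^{-1}\delta\sigma+\delta p$ and $\delta\varrho:\delta p\ge0$, so that
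$$\delta\sigma:\delta\xi\ge\delta\sigma:\mathbb C^{-1}\delta\sigma+\delta p:\mathbb H\,\delta p\ge\underline m\,|\delta\xi|^2$$
with some $\underline m>0$. By the Browder–Minty theorem, (1.1) has a unique solution.

From now on $c\in U_{\rm ad}$ and its state are fixed. Let $\beta(x,\cdot)$ be the directional derivative of $b(x,\cdot)$ at $\varepsilon(u)(x)$, and let $G(x)$ be its graph. The function $\beta$ is measurable in $x$ and positively homogeneous in $\xi$. It inherits the Lipschitz and monotonicity constants of $b$. The linear isomorphism
$$\Theta(x)(\rho,q)=\big(q+\mathbb C^{-1}(\rho+\mathbb Hq),\ \rho+\mathbb Hq\big)$$
maps $\mathcal F(x)$ onto the graph of $b(x,\cdot)$. Consequently,
$$\Theta(x)\mathcal T(x)=G(x).\tag{3.1}$$
We often omit the argument $x$, and we abbreviate $J'(v,h)=J_u(u,c)v+J_c(u,c)h$.

The next lemma is standard; see Herzog et al. [2013] for the von Mises case.

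**Lemma 3.1 (B-stationarity).** *For $h\in U$, let $v_h\in V$ be the solution of $(\beta(\varepsilon(v_h)),\varepsilon(v))=\langle Rh,v\rangle$ for all $v\in V$. If $c$ is a local minimizer, then*
$$J'(v_h,h)\ge0\quad\text{for all }h\in T_{\rm ad}.\tag{3.2}$$

*Proof.* Let $u_t$ be the displacement for $c+th$. Strong monotonicity and dominated convergence give
$$\underline m\,\|\varepsilon(u_t-u-tv_h)\|\le\|b(\varepsilon(u+tv_h))-b(\varepsilon(u))-t\beta(\varepsilon(v_h))\|=o(t)$$
as $t\downarrow0$. This proves (3.2) for $h\in\mathbb R_+(U_{\rm ad}-c)$. It extends to $T_{\rm ad}$ because $h\mapsto v_h$ is continuous. ∎

For the von Mises set, $\mathcal F$ consists of the pairs $(\varrho,\kappa\varrho^D)$ with $0\le\kappa\perp|\varrho^D|-\tilde\sigma_0\le0$. Differentiating this parametrization gives
$$\mathcal T(x)=\begin{cases}\mathbb S\times\{0\}&\text{if }|\varrho^D|<\tilde\sigma_0,\\ \{(\rho,\ |p|\rho^D/\tilde\sigma_0+\kappa\varrho^D):\varrho^D:\rho=0,\ \kappa\in\mathbb R\}&\text{if }p\ne0,\\ \{(\rho,\ \kappa\varrho^D):0\le\kappa\perp\varrho^D:\rho\le0\}&\text{if }x\in\mathcal B.\end{cases}\tag{3.3}$$

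Finally, we need two facts about the cone
$$\Lambda=\{d\odot n:d,n\in\mathbb R^3\}=\{\xi\in\mathbb S:\operatorname{mid}(\xi)=0\}.\tag{3.4}$$
To see the equality, note that $d\odot n$ has the eigenvalues $0$ and $\frac12(d\cdot n\pm|d||n|)$. Conversely, $y\otimes y-y'\otimes y'=(y+y')\odot(y-y')$. The cone $\Lambda$ spans $\mathbb S$. A function is *$\Lambda$-convex* if it is convex along every line with direction in $\Lambda$.

**Theorem 3.2 (Quasiconvex envelope).** *Let $F:\mathbb S\to\mathbb R$ be Lipschitz, $Q=(0,1)^3$, and*
$$\widehat F(\xi)=\inf\Big\{\int_QF(\xi+\varepsilon(\phi))\,dy:\phi\in W^{1,\infty}_0(Q;\mathbb R^3)\Big\}.$$
*Then either $\widehat F\equiv-\infty$, or $\widehat F$ is Lipschitz and $\Lambda$-convex.*

The alternative follows from $\widehat F(\xi)\le\widehat F(\xi')+\operatorname{Lip}(F)|\xi-\xi'|$. The $\Lambda$-convexity is the rank-one convexity of the quasiconvex envelope of $M\mapsto F(\frac12(M+M^\top))$. See [Dacorogna, 2008, Theorems 5.3 and 6.9], and Kinderlehrer and Pedregal [1991] for integrands without a lower bound.

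**Theorem 3.3 ([Kirchheim and Kristensen, 2016, Theorem 1.1], for the cone $\Lambda$).** *Let $H:\mathbb S\to\mathbb R$ be $\Lambda$-convex and positively homogeneous of degree one. For each $A\in\Lambda$ there is a linear function $\ell\le H$ with $\ell(A)=H(A)$.*

## 4. Construction of the multipliers.

In this section we assume (3.2). We separate the linearized equilibrium condition from the linearized material law by setting
$$\mathcal A=\{(v,s,h)\in V\times S\times T_{\rm ad}:(s,\varepsilon(\tilde v))=\langle Rh,\tilde v\rangle\text{ for all }\tilde v\in V\},$$
$$\mathcal G=\{z\in S\times S:z(x)\in G(x)\text{ a.e.}\}.$$
The set $\mathcal A$ is a convex cone. We also need the linear spaces
$$\Sigma=\{s\in S:(0,s,h)\in\mathcal A\text{ for some }h\in T_{\rm ad}\cap-T_{\rm ad}\},\qquad\mathcal M=\varepsilon(V)\times\Sigma.$$

**Proposition 4.1.** *There are $w\in V$ and $\zeta\in S$ which satisfy (1.4b) and*
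$$(\zeta,\varepsilon(v))=-J_u(u,c)v\quad\text{for all }v\in V.\tag{4.1}$$
*Moreover, there are $C>0$ and a sequence $z_k\in\mathcal G$ such that $\lambda=(\zeta,-\varepsilon(w))$ satisfies*
$$(\lambda,z-z_k)\le\frac1k+C\operatorname{dist}(z-z_k,\mathcal M)^2\quad\text{for all }z\in\mathcal G,\ k\in\mathbb N.\tag{4.2}$$

*Proof.* *Step 1. The value function:* For $y=(y_1,y_2)\in S\times S$ let
$$\Phi(y)=\inf\{J'(v,h):(v,s,h)\in\mathcal A,\ (\varepsilon(v),s)+y\in\mathcal G\}.$$
For given $h$ and $y$, the constraints determine $v$ as the unique solution of
$$(\beta(\varepsilon(v)+y_1)-y_2,\varepsilon(\tilde v))=\langle Rh,\tilde v\rangle\quad\text{for all }\tilde v\in V.$$
This solution is Lipschitz in $y$, uniformly in $h$. By (3.2) we have $\Phi(0)=0$. Hence $\Phi$ is finite and globally Lipschitz.

A continuous function on a Hilbert space has proximal subgradients on a dense set [Clarke et al., 1998, Chapter 1, Theorem 3.1]. So there are $y^0,\lambda\in S\times S$ and $C>0$ with
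$$\Phi(y^0+y)\ge\Phi(y^0)+(\lambda,y)-C\|y\|^2\tag{4.3}$$
for all small $y$. Since $\Phi$ is globally Lipschitz, (4.3) holds for all $y$ after enlarging $C$.

*Step 2. The adjoint equation and the gradient inequality:* Let $(v,s,h)\in\mathcal A$ and $t>0$. Adding $t(v,s,h)$ to triples which are feasible for $y^0$ shows
$$\Phi\big(y^0-t(\varepsilon(v),s)\big)\le\Phi(y^0)+tJ'(v,h).$$
We combine this with (4.3) and let $t\downarrow0$ to obtain
$$J'(v,h)+\big(\lambda,(\varepsilon(v),s)\big)\ge0\quad\text{for all }(v,s,h)\in\mathcal A.\tag{4.4}$$
Equality holds on $\mathcal A\cap-\mathcal A$.

The triples $(v,0,0)$ show that the first component $\zeta$ of $\lambda$ satisfies (4.1). The triples $(0,s,0)$ with $s\perp\varepsilon(V)$ show that the second component is $-\varepsilon(w)$ for some $w\in V$. For each $h\in T_{\rm ad}$, the Riesz theorem provides $s$ with $(0,s,h)\in\mathcal A$. For this triple, (4.4) is (1.4b).

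*Step 3. The estimate (4.2):* Choose $(v_k,s_k,h_k)$ feasible for $y^0$ with $J'(v_k,h_k)\le\Phi(y^0)+1/k$. Put $z_k=(\varepsilon(v_k),s_k)+y^0\in\mathcal G$.

Let $z\in\mathcal G$ and $\mu=(\varepsilon(v),s)\in\mathcal M$, and pick $h$ with $(v,s,h)\in\mathcal A\cap-\mathcal A$. Then $(v_k+v,s_k+s,h_k+h)$ is feasible for $y^0+z-z_k-\mu$. Since $J'(v,h)=-(\lambda,\mu)$, it follows that
$$\Phi(y^0+z-z_k-\mu)\le\Phi(y^0)+\tfrac1k-(\lambda,\mu).$$
Together with (4.3) this gives $(\lambda,z-z_k)\le1/k+C\|z-z_k-\mu\|^2$. Now take the infimum over $\mu$. ∎

**Lemma 4.2.** *For a.e. $x\in\Omega$ we have $\lambda(x)\in N^{\lim}_{G(x)}(0)$.*

*Proof.* Let $\hat z_k(x)$ be a nearest point of $G(x)$ to $z_k(x)+\lambda(x)/(4C)$, selected measurably [Rockafellar and Wets, 1998, Chapter 14]. Comparison with the point $z_k(x)\in G(x)$ gives
$$2C|\hat z_k-z_k|^2\le\lambda\cdot(\hat z_k-z_k)\quad\text{a.e.}$$
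In particular $\hat z_k\in\mathcal G$. Integration and (4.2) yield $C\|\hat z_k-z_k\|^2\le1/k$.

The vector $\lambda_k=\lambda-4C(\hat z_k-z_k)$ is a proximal normal to $G(x)$ at $\hat z_k(x)$. As $G(x)$ is a cone, it is also a proximal normal at $t\hat z_k(x)$ for all $t>0$. Thus $\lambda_k(x)\in N^{\lim}_{G(x)}(0)$. This cone is closed, and a subsequence of $\lambda_k$ converges to $\lambda$ a.e. ∎

## 5. Mixing of linearized states.

If $\mathcal G$ were closed under addition, we could insert $z=z_k+\tilde z$ in (4.2) and deduce (1.5). Instead, we will approximate such sums by oscillations which are almost in $\mathcal M$. This section provides their profiles. The point $x$ is fixed throughout, and $\beta=\beta(x,\cdot)$.

**Definition 5.1.** An orthogonal projection $P$ of $\mathbb R^3$ *mixes* $\beta$ if the following holds for all $\xi,\eta\in\mathbb S$ and $\delta>0$. There are $\phi\in W^{1,\infty}(\mathbb R^3;\mathbb R^3)$ and $\tau\in L^\infty(\mathbb R^3;\mathbb S)$, periodic with respect to a common lattice, such that $\tau$ has mean zero, $\operatorname{div}((I-P)\tau)=0$, and
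$$\|\beta(\xi+\eta+\varepsilon(\phi))-\beta(\xi)-\beta(\eta)-\tau\|_{L^\infty}<\delta.\tag{5.1}$$

The divergence condition says that the stress oscillation $\tau$ is balanced by forces in the range of $P$. We begin with $P=I$, where it is void.

**Lemma 5.2.** *Every Lipschitz, positively homogeneous and $\Lambda$-convex function $H:\mathbb S\to\mathbb R$ is subadditive.*

*Proof.* Let $\xi,\eta\in\mathbb S$. The continuous function $t\mapsto\operatorname{mid}(\xi\cos t+\eta\sin t)$ changes its sign under a half turn, so it has a zero. By (3.4), $\alpha\xi+\gamma\eta\in\Lambda$ for some $(\alpha,\gamma)\ne(0,0)$.

If $\alpha\gamma<0$, then $\xi/\theta-\eta/(1-\theta)\in\Lambda$ for some $\theta\in(0,1)$. Hence
$$H(\xi+\eta)\le\theta H(\xi/\theta)+(1-\theta)H(\eta/(1-\theta))=H(\xi)+H(\eta).$$

Otherwise, after scaling and possibly exchanging $\xi$ and $\eta$, we have $A=\alpha\xi+\eta\in\Lambda$ with $0\le\alpha\le1$. Theorem 3.3 gives
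$$H(A)=\alpha\ell(\xi)+\ell(\eta)\le\alpha H(\xi)+H(\eta).$$
Let $B=(1-\alpha)\xi$. Convexity in the direction $A$ gives $H(B+A)\le(1-\theta)H(B)+H(\theta B+A)$ for $0<\theta<1$. Letting $\theta\downarrow0$, we obtain
$$H(\xi+\eta)\le(1-\alpha)H(\xi)+H(A)\le H(\xi)+H(\eta).\qquad∎$$

**Proposition 5.3.** *The identity $P=I$ mixes $\beta$.*

*Proof.* Let $\mathcal Y$ be the closure of the set of all means $\int_Q\beta(\xi+\eta+\varepsilon(\phi))\,dy$ with $\phi\in W_0^{1,\infty}(Q;\mathbb R^3)$. Given two test functions, split $Q$ into eight cubes and place rescaled copies of each function in four of them. This produces the midpoint of the two means, so $\mathcal Y$ is convex.

For $D\in\mathbb S$ put $F(\xi')=D:\beta(\xi')$. If $\widehat F$ is finite, it is positively homogeneous, as scaling the test functions shows. By Theorem 3.2, Lemma 5.2 and $\widehat F\le F$,
$$\inf_{s\in\mathcal Y}D:s=\widehat F(\xi+\eta)\le F(\xi)+F(\eta)=D:(\beta(\xi)+\beta(\eta)).$$
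This also holds if $\widehat F\equiv-\infty$. Since $D$ is arbitrary, the separation theorem yields $\beta(\xi)+\beta(\eta)\in\mathcal Y$.

Choose $\phi$ for which the above mean differs from $\beta(\xi)+\beta(\eta)$ by less than $\delta$, and extend it periodically. Let $\tau$ be $\beta(\xi+\eta+\varepsilon(\phi))$ minus its mean. Then (5.1) holds. ∎

For a single direction we use the set
$$N=\{\eta_0\in\mathbb S:\beta(\xi+t\eta_0)=\beta(\xi)+t\beta(\eta_0)\text{ for all }\xi\in\mathbb S,\ t\in\mathbb R\}.$$
It is a subspace on which $\beta$ is linear.

**Lemma 5.4.** *Let $e$ be a unit vector and $N_0\subset N$ a subspace. Call a unit vector $n$ degenerate if*
$$d\odot n\in N_0\quad\text{and}\quad\beta(d\odot n)\,n=e\quad\text{for some }d\in\mathbb R^3.\tag{5.2}$$
*Then $e\otimes e$ mixes $\beta$ in each of the following cases:*

*(i) $\dim N_0=3$ and no unit vector is degenerate;*

*(ii) $\dim N_0=5$ and some unit vector is not degenerate.*

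*Proof.* *Step 1. Reduction to a jump condition:* Given $\xi$ and $\eta$, it suffices to find $\eta_0\in N_0$, $d\in\mathbb R^3$ and a unit vector $n$ with
$$\xi-\eta+\eta_0=d\odot n\quad\text{and}\quad sn\in\mathbb Re,\quad\text{where }s=\beta(\xi)-\beta(\eta)+\beta(\eta_0).\tag{5.3}$$
Indeed, let $\chi$ be the periodic square wave with values $\pm1$ and mean zero, and set
$$\phi(y)=d\int_0^{n\cdot y}\chi(t)\,dt,\qquad\tau(y)=\chi(n\cdot y)\,s.$$
Then $\xi+\eta+\varepsilon(\phi)$ takes the values $2\xi+\eta_0$ and $2\eta-\eta_0$. At these points $\beta$ equals $\beta(\xi)+\beta(\eta)\pm s$, so the left side of (5.1) is zero. The divergence condition follows from $(I-e\otimes e)sn=0$.

*Step 2. A linear comparison law:* If $\xi-\eta\in N_0$, then $\eta_0=\eta-\xi$ and $d=0$ solve (5.3) with $s=0$. Otherwise let $N_1=N_0\oplus\mathbb R(\xi-\eta)$, and define a linear map on $N_1$ by
$$\mathbb A\big(\eta_0+t(\xi-\eta)\big)=\beta(\eta_0)+t\big(\beta(\xi)-\beta(\eta)\big).$$
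For $t\ge0$ the right side equals $\beta(t\xi+\eta_0)-\beta(t\eta)$. Strong monotonicity of $\beta$ therefore gives $\mathbb AX:X\ge\underline m|X|^2$ on $N_1$. Extend $\mathbb A$ by a large multiple of the identity on $N_1^\perp$. Then $\mathbb AX:X>0$ for all nonzero $X\in\mathbb S$.

For a unit vector $n$, the map $d\mapsto\mathbb A(d\odot n)n$ is invertible, because $d\cdot\mathbb A(d\odot n)n=\mathbb A(d\odot n):(d\odot n)$. Let $d(n)$ be the preimage of $e$, and put $X(n)=d(n)\odot n$. The function $d(\cdot)$ is continuous and even, so $X$ is continuous and odd. Since $\mathbb A=\beta$ on $N_0$, the relation $X(n)\in N_0$ can only hold for degenerate $n$.

*Step 3. Choice of the normal:* In case (i), $N_1^\perp$ has dimension two. By the Borsuk–Ulam theorem, the projection of $X$ onto $N_1^\perp$ vanishes at some unit vector $n$. In case (ii), $N_1=\mathbb S$, and we take any $n$ which is not degenerate.

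In both cases $X(n)\in N_1\setminus N_0$. Thus $X(n)=t(\xi-\eta+\eta_0)$ with $t\ne0$ and $\eta_0\in N_0$. Now (5.3) holds with $d=d(n)/t$ and $sn=e/t$. ∎

**Proposition 5.5.** *Suppose that the material, the strain $\bar\varepsilon=\varepsilon(u)(x)$ and the unit vector $e$ satisfy the pointwise conditions in (b), (c) or (d) of Theorem 1.1. Then $e\otimes e$ mixes $\beta$.*

*Proof.* *Step 1. Consequences of isotropy:* In cases (b) and (c) we have $b(O\xi O^\top)=Ob(\xi)O^\top$ for all rotations $O$. We use coordinates with respect to an orthonormal eigenbasis $e_1,e_2,e_3$ of $\bar\varepsilon$, with eigenvalues $\varepsilon_i$. The half turns about the axes fix $\bar\varepsilon$. They therefore fix $\bar\sigma=b(\bar\varepsilon)$, which is thus diagonal.

Let $M$ be skew-symmetric and $O_t=\exp(tM)$, and write $[M,\xi]=M\xi-\xi M$. Differentiating the identity $b(O_t(\bar\varepsilon+t\xi)O_t^\top)=O_tb(\bar\varepsilon+t\xi)O_t^\top$ at $t=0^+$ gives
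$$\beta(\xi+[M,\bar\varepsilon])=\beta(\xi)+[M,\bar\sigma].$$
Take for $M$ the multiples of $e_i\otimes e_l-e_l\otimes e_i$. Whenever $\varepsilon_i\ne\varepsilon_l$, we find $e_i\odot e_l\in N$ and $\beta(e_i\odot e_l)=\mu_{il}\,e_i\odot e_l$ for some number $\mu_{il}$. Set $\mu_{il}=0$ for the other pairs.

Suppose that $d\odot n$ is a linear combination of these matrices. Its diagonal vanishes, so
$$d_in_i=0\quad\text{and}\quad\big(\beta(d\odot n)n\big)_i=\tfrac12\,d_i\sum_l\mu_{il}n_l^2\qquad(i=1,2,3).\tag{5.4}$$

*Step 2. Case (b):* By the Vandermonde determinant, the $\varepsilon_i$ are distinct and no coordinate of $e$ vanishes. Let $N_0$ be the space of matrices with zero diagonal. If (5.2) held, then (5.4) would give $d_i\ne0$ for all $i$, and hence $n=0$. So Lemma 5.4(i) applies.

*Step 3. Case (c):* The vector $e$ has nonzero components in at least two eigenspaces of $\bar\varepsilon$, one of which is a line. We may thus assume that $\varepsilon_3$ is simple and that $e$ is neither parallel nor orthogonal to $e_3$.

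The set $\mathcal F(x)$ is invariant under adding multiples of $(I,0)$, and $\mathbb C^{-1}I$ is a positive multiple of $I$. Hence $I\in N$ by (3.1). Let
$$N_0=\operatorname{span}\{I,\ e_1\odot e_3,\ e_2\odot e_3\},$$
and suppose that (5.2) holds. Then $d\odot n=\alpha I+y\odot e_3$ with $y\perp e_3$. The middle eigenvalue of this matrix is $\alpha$, so $\alpha=0$.

Now (5.4) and the position of $e$ give $d_3\ne0$ and $(d_1,d_2)\ne0$. Thus $n_3=0$ and $(n_1,n_2)\ne0$. The upper left $2\times2$ block of $d\odot n$ is then nonzero, while that of $y\odot e_3$ is zero. This contradiction shows that Lemma 5.4(i) applies.

*Step 4. Case (d):* If $x\notin\mathcal B$, then $\beta$ is linear by (3.1) and (3.3), and we take $\phi=0$ and $\tau=0$. If $x\in\mathcal B$, the same formulas show that $N$ contains $N_0=\{\xi:\varrho^D:\xi=0\}$ and that $\beta=\mathbb C$ on $N_0$.

With the Lamé constants $\lambda_L$ and $\mu_L$, the solution of $\mathbb C(d\odot n)n=e$ is
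$$d=\mu_L^{-1}\big(e-\theta(e\cdot n)n\big),\qquad\theta=\frac{\lambda_L+\mu_L}{\lambda_L+2\mu_L}\in(0,1).$$
If all unit vectors were degenerate, we would have
$$e\cdot\varrho^Dn=\theta\,(e\cdot n)\,(n\cdot\varrho^Dn)\quad\text{whenever }|n|=1.$$
The choices $n\perp e$ and $n=e$ give $\varrho^De=0$. Then $n\cdot\varrho^Dn=0$ whenever $e\cdot n\ne0$, and so $\varrho^D=0$. This is impossible on $\mathcal B$, and Lemma 5.4(ii) applies. ∎

## 6. Optimality system.

We now assemble the profiles into fields on $\Omega$. Let $\omega$ be as in Theorem 1.1. Put $P=I$ in case (a) and $P=e\otimes e$ in the other cases. Then $P$ is a Lipschitz matrix field. By Propositions 5.3 and 5.5, $P(x)$ mixes $\beta(x,\cdot)$ for a.e. $x\in\omega$.

**Lemma 6.1.** *Let $z,\tilde z\in\mathcal G$ with $\tilde z=0$ outside $\omega$, and let $\delta>0$. There are $z^m\in\mathcal G$ and $o^m\rightharpoonup0$ in $S\times S$ such that*
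$$\|z^m-z-\tilde z-o^m\|\le C_0\delta,\qquad\limsup_{m\to\infty}\operatorname{dist}(o^m,\mathcal M)\le C_0\delta.$$
*The constant $C_0$ depends only on $\Omega$ and $\Gamma_D$.*

*Proof.* Write $z=(\xi,\beta(\xi))$ and $\tilde z=(\eta,\beta(\eta))$, and remove the exceptional null set from $\omega$.

*Step 1. A partition of $\omega$:* We regard $\beta(x,\cdot)$ as a continuous function on the closed unit ball of $\mathbb S$. Then
$$D(x)=\big(\beta(x,\cdot),\xi(x),\eta(x),P(x)\big)$$
defines a measurable map into a separable Banach space.

For $x_0\in\omega$, choose $(\phi,\tau)$ by Definition 5.1 for the data $D(x_0)$. The field $\varepsilon(\phi)$ is bounded, and $\beta$ is homogeneous and uniformly Lipschitz. Hence (5.1) remains true for the data $D(x)$, with the same $(\phi,\tau)$, whenever $D(x)$ lies in a small open ball around $D(x_0)$. We shrink this ball so that also $\|\tau\|_{L^\infty}|P(x)-P(x_0)|\le\delta$.

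Countably many such balls cover $D(\omega)$. We obtain a measurable partition $\omega=\bigcup_iA_i$, profiles $(\phi_i,\tau_i)$ and constant projections $P_i$ with $\operatorname{div}((I-P_i)\tau_i)=0$. For all $x\in A_i$, inequality (5.1) holds with $(\phi_i,\tau_i)$, and
$$\|\tau_i\|_{L^\infty}|P(x)-P_i|\le\delta.\tag{6.1}$$

Choose $i_0$ such that $\tilde z$ has $L^2$ norm at most $\delta$ outside $A_1\cup\dots\cup A_{i_0}$. Define
$$o^m(x)=(o_1^m,o_2^m)(x)=\sum_{i\le i_0}\chi_{A_i}(x)\big(\varepsilon(\phi_i)(mx),\ \tau_i(mx)\big).$$
Let $\xi^m=\xi+\eta+o_1^m$ on these sets and $\xi^m=\xi$ elsewhere, and put $z^m=(\xi^m,\beta(\xi^m))\in\mathcal G$. By (5.1),
$$\|z^m-z-\tilde z-o^m\|\le(1+|\Omega|^{1/2})\,\delta.$$
The fields $\varepsilon(\phi_i)$ and $\tau_i$ are bounded and periodic with mean zero, so $o^m\rightharpoonup0$.

*Step 2. The strain oscillation:* For $\psi\in C_c^\infty(\Omega)$, the function $v^m=m^{-1}\psi\,\phi_i(m\,\cdot)$ belongs to $V$, and
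$$\|\chi_{A_i}\varepsilon(\phi_i)(m\,\cdot)-\varepsilon(v^m)\|\le\|\varepsilon(\phi_i)\|_{L^\infty}\|\chi_{A_i}-\psi\|+O(1/m).$$
Since $\psi$ is arbitrary, $\operatorname{dist}(o_1^m,\varepsilon(V))\to0$.

*Step 3. The stress oscillation:* The space $\Sigma$ contains $\varepsilon(V)^\perp$. So each element of $\Sigma^\perp$ has the form $\varepsilon(v)$, where $\langle Rh,v\rangle=0$ for all $h\in T_{\rm ad}\cap-T_{\rm ad}$. By the definition of free sets and free directions, $Pv=0$ a.e. in $\omega$. Therefore
$$\operatorname{dist}(o^m_2,\Sigma)\le\sup\{(o_2^m,\nabla v):v\in V,\ \|\varepsilon(v)\|\le1,\ Pv=0\text{ a.e. in }\omega\}.$$
The admissible $v$ form a bounded set in $H^1$ and a precompact set in $L^2$. With $\tau_i^m=\tau_i(m\,\cdot)$ we split
$$(o_2^m,\nabla v)=\sum_{i\le i_0}\int_{A_i}\Big[(I-P_i)\tau_i^m:\nabla v+\tau_i^m:P\nabla v+\tau_i^m:(P_i-P)\nabla v\Big]dx.$$

In the first term, replace $\chi_{A_i}$ by $\psi\in C_c^\infty(\Omega)$. The error is at most $\|\tau_i\|_{L^\infty}\|\chi_{A_i}-\psi\|\,\|\nabla v\|$, which can be made arbitrarily small. Since $(I-P_i)\tau_i^m$ is divergence free, what remains is
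$$-\int_\Omega\big((I-P_i)\tau_i^m\nabla\psi\big)\cdot v\,dx.$$
This pairs a weakly null sequence in $L^2$ with a precompact set. Hence the first term tends to zero uniformly in $v$.

The gradient of $Pv\in H^1$ vanishes a.e. where $Pv=0$. Thus $P\,\partial_lv=-(\partial_lP)v$ a.e. in $\omega$. So the second term also pairs a weakly null sequence with $v$, and it tends to zero uniformly.

By (6.1), the third terms sum to at most $\delta|\Omega|^{1/2}\|\nabla v\|$. Korn's inequality completes the proof. ∎

**Proof of Theorem 1.1.** By Lemma 3.1, condition (3.2) holds. Take $w$, $\zeta$ and $\lambda$ from Proposition 4.1. They do not depend on $\omega$.

*Step 1. The system (1.4):* Define
$$r=\varepsilon(w)-\mathbb C^{-1}\zeta,\qquad\pi=\zeta-\mathbb Hr.$$
The left side of (1.4a) then equals $(\zeta,\varepsilon(v))$, so (1.4a) follows from (4.1). Inequality (1.4b) is part of Proposition 4.1.

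For $(\xi,s)=\Theta(x)(\rho,q)$ we have $\xi=q+\mathbb C^{-1}s$ and $s=\rho+\mathbb Hq$. The symmetry of $\mathbb C$ and $\mathbb H$ gives
$$\lambda\cdot(\xi,s)=\zeta:\xi-\varepsilon(w):s=\zeta:q-r:s=\pi:q-r:\rho.\tag{6.2}$$
In other words, $\Theta(x)^*\lambda(x)=(-r(x),\pi(x))$. Now (3.1) and Lemma 4.2 imply (1.4c).

*Step 2. The inequality (1.5):* Let $\tilde z\in\mathcal G$ vanish outside $\omega$. Apply Lemma 6.1 to $z_k$ and $\tilde z$, and insert $z^m$ in (4.2). Letting first $m\to\infty$ and then $\delta\to0$, we find
$$(\lambda,\tilde z)\le\tfrac1k+C\|\tilde z\|^2.$$
Next let $k\to\infty$, replace $\tilde z$ by $t\tilde z$, and let $t\downarrow0$. This gives $(\lambda,\tilde z)\le0$.

We choose $\tilde z=\chi_A\,(\eta,\beta(\cdot,\eta))$, where $A\subset\omega$ is measurable and $\eta$ runs through a countable dense subset of $\mathbb S$. It follows that, for a.e. $x\in\omega$, the functional $\lambda(x)$ is nonpositive on $G(x)$. By (3.1) and (6.2), this is (1.5). ∎

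**Proof of Corollary 1.2.** In the first two cases of (3.3), $\mathcal T(x)$ is a subspace. There (1.4c) says that $\pi:q=r:\rho$ on $\mathcal T(x)$. In the first case this means $r=0$. In the second it means $\varrho^D:\pi=0$ and $\tilde\sigma_0r-|p|\pi^D\in\mathbb R\varrho^D$.

For $x\in\mathcal B$, the regular normals $(-r,\pi)$ to $\mathcal T(x)$ all satisfy $\tilde\sigma_0r=\vartheta\varrho^D$ for some $\vartheta$. In addition they satisfy

- $\vartheta=0$ at points with $\varrho^D:\rho<0$;
- $\varrho^D:\pi=0$ at points with $\kappa>0$;
- condition (1.7) at the remaining points, including the origin.

The union of these three closed cones is $N^{\lim}_{\mathcal T(x)}(0)$. This proves (1.6) and the alternative, and it shows that (1.5) is (1.7) on $\mathcal B$. Where $|\varrho^D|=\tilde\sigma_0$, we have $\vartheta=r:\varrho^D/\tilde\sigma_0$. Extending by zero gives $\vartheta\in L^2(\Omega)$. The last assertion follows from cases (a) and (d) with $\omega=\Omega$. ∎

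**Remark 6.2.** Let $K(x)$ be a polyhedron, as in crystal plasticity. Let $\mathcal K(x)$ be its tangent cone at $\varrho(x)$, intersected with $p(x)^\perp$. Then $\mathcal T(x)$ consists of the orthogonal pairs in $\mathcal K(x)\times\mathcal K(x)^\circ$, where $\mathcal K(x)^\circ$ is the polar cone [Dontchev and Rockafellar, 1996]. Hence (1.5) reads
$$\pi(x)\in\mathcal K(x),\qquad-r(x)\in\mathcal K(x)^\circ.$$
No independence of the active slip systems is required.

## 7. Equivalence to B-stationarity.

When (1.5) holds on all of $\Omega$, the optimality system retains all the information in (3.2).

**Theorem 7.1.** *Let $c\in U_{\rm ad}$. Suppose that $\Omega$ is, up to a null set, a countable union of sets of the types (a)–(d); this holds in particular if $U_{\rm ad}=U$. Then (3.2) holds if and only if there are $w\in V$ and $r,\pi\in S$ which satisfy (1.4a), (1.4b), and (1.5) a.e. in $\Omega$.*

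*Proof.* The proof of Theorem 1.1 used local optimality only through (3.2). This gives one implication.

Conversely, put $\zeta=\mathbb C(\varepsilon(w)-r)$. Then (1.4a) yields (4.1) and $\pi=\zeta-\mathbb Hr$, so (6.2) holds. For $h\in T_{\rm ad}$, conditions (4.1) and (1.4b) imply
$$J'(v_h,h)\ge-(\zeta,\varepsilon(v_h))+\langle Rh,w\rangle=\int_\Omega\varepsilon(w):\beta(\varepsilon(v_h))-\zeta:\varepsilon(v_h)\,dx.$$
The integrand is nonnegative by (3.1), (6.2) and (1.5). ∎

## 8. Examples.

Both examples use the von Mises set, constant Lamé coefficients and $\mathbb H=k_1\mathbb I$. Here $e_1,e_2,e_3$ is the standard basis, and $\gamma=\tilde\sigma_0/(\sqrt2\mu_L)$.

**Example 8.1 (A C-stationary point which Corollary 1.2 rejects).** Let $U_{\rm ad}=U$, and let $J$ be given by (1.3) with $\nu_1,\nu_2>0$. Choose $\psi\in C_c^\infty(\Omega)$ with $0\le\psi\le1$ and $\psi=1$ on a ball $B$. Since $1-\psi\ge0$ has bounded second derivatives on $\mathbb R^3$, Taylor's formula gives $|\nabla\psi|^2\le M(1-\psi)$ for some $M>0$. For $k^2\ge2M$ put
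$$u=\frac\gamma k\,\psi\,d(kx_3),\qquad d(t)=(\cos t,\sin t,0).$$
The two summands of $\varepsilon(u)=\gamma\psi\,d'\odot e_3+\frac\gamma k\,d\odot\nabla\psi$ are orthogonal. Hence
$$|\varepsilon(u)|^2\le\tfrac{\gamma^2}2(\psi^2+1-\psi)\le\tfrac{\gamma^2}2.$$
Thus $\varrho=\mathbb C\varepsilon(u)$ satisfies $|\varrho^D|\le\tilde\sigma_0$, with equality in $B$. So $(u,0)$ is the state for $f=-\operatorname{div}\varrho$ and $g=0$, and $B\subset\mathcal B$.

Now set
$$w=\nu_1f,\quad r=0,\quad\vartheta=0,\quad\pi=\mathbb C\varepsilon(w),\quad u_d=u-\operatorname{div}\pi.$$
Then (1.4) and (1.6) hold, and $\vartheta\,\varrho^D:\pi=0$. In particular, the optimality system of de los Reyes et al. [2016] is satisfied.

On the other hand, (1.4b) forces $w=\nu_1f$ for every choice of multipliers. In $B$ we have $f=\mu_Lk^2u$, so
$$\varrho^D:\mathbb C\varepsilon(w)=\nu_1\mu_Lk^2\tilde\sigma_0^2>0\quad\text{in }B.$$
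By (1.4a), $\mathbb C\varepsilon(w)=\pi+(\mathbb C+\mathbb H)r$. Hence (1.6) and (1.7) would make the left side nonpositive. By Theorem 7.1, the control admits a descent direction.

**Example 8.2 (Failure of (1.5) without a free direction).** Let $\Omega=(0,1)^3$, and let $\Gamma_D$ be the face $x_3=0$. Let $\hat g$ be the traction on $\Gamma_N$ of the constant stress $\hat\sigma=\sqrt2\,\tilde\sigma_0\,e_1\odot e_3$, and let
$$U_{\rm ad}=\{(0,t\hat g):t\in\mathbb R\}.$$
The function $b$ maps the line $\mathbb R\,e_1\odot e_3$ bijectively onto itself. So every admissible control produces the stress $t\hat\sigma$ and a displacement in $\mathbb R\,x_3e_1$. For $t=1$ we have $u=\gamma x_3e_1$, $p=0$, $\varrho=\hat\sigma$ and $\mathcal B=\Omega$.

Take $J=\frac12\|u-u_d\|^2$ with $u_d=(\gamma x_3+3x_3-2)e_1$. Since $3x_3-2$ is orthogonal to $x_3$ in $L^2(\Omega)$, the value $t=1$ gives the unique global minimizer.

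Test (1.4a) with $v=x_3^2e_1$ and $q=\varepsilon(v)=2x_3\,e_1\odot e_3$. This gives
$$k_1(q,r)+(q,\pi)=\int_0^1(3x_3-2)x_3^2\,dx_3=\frac1{12}.$$
As $q$ is a nonnegative multiple of $\varrho^D$, conditions (1.6) and (1.7) would make the left side nonpositive. Thus no multipliers satisfy (1.5) a.e. in $\Omega$, although multipliers with (1.4) exist.

Example 8.2 shows that the hypothesis on $\omega$ in Theorem 1.1 cannot simply be dropped. We have not determined whether the linear independence conditions in (b) and (c) are necessary.
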